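\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb{R}}}
\def\EP{{\mathbb{E}}}
\def\PR{{\mathbb{P}}}
\def\B{{\mathbb{B}}}
\def\one{{\mathbf{1}}}
\def\D{{\mathcal{D}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\X{{\mathcal{X}}}
\def\NN{{\mathcal{N}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Relu}{Relu}
\DeclareMathOperator{\tent}{tent}
\DeclareMathOperator{\Acc}{AA}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Moving First in Adversarial Deep Learning:\\
Tight Parameter Bounds for Replacing a Mixed Strategy\\ by a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
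\maketitle

\begin{abstract}
\noindent
Adversarial deep learning can be viewed as a game between a Classifier and an Adversary.
For networks with a given structure, the Classifier can do much worse when it must commit to one network than when it may randomize or move second.
We determine how many extra parameters make up for this disadvantage.
Consider binary classification in dimension $n$ under $\ell_\infty$ or $\ell_2$ attacks, and ReLU networks with $K$ parameters, of any depth and any width at least $8$.
Let $\sigma\ge 3/2$.
To match at radius $\eps$, up to a small constant, the adversarial accuracy that mixed strategies reach at radius $\sigma\eps$, a single network needs $\Theta(K(1+n/\sigma^2))$ parameters in the worst case over the data and $\eps$.
A smoothed ensemble attains the upper bound.
The lower bound holds for every architecture definable in an o-minimal structure, with no restriction on its depth or on the size and precision of its weights.
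Below the bound, the best single network can be almost as bad as guessing while a mixed strategy is almost perfect.
We also prove that a factor of order $n$ is necessary at every fixed $\ell_\infty$ radius up to $1/4$.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) that classifies its inputs accurately can often be misled by very small perturbations of them~\cite{Szegedy}.
The standard defence, adversarial training~\cite{Madry}, optimizes the network against the worst perturbation of each sample.
Other defences use randomness, either by drawing the network from an ensemble~\cite{Pinot,Meunier} or by averaging it over noise~\cite{Cohen}.

Game theory gives a common language for these methods.
Gao, Liu, and Yu~\cite{GLY} argued that the games should be studied for DNNs with a given width and depth, since these are the classifiers in actual use.
They compared three games.
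In $\G_1$ the Classifier moves first, which is adversarial training.
In $\G_2$ the Adversary moves first, which is the no-box attack of~\cite{Bose}.
In $\G_3$ the players move simultaneously and use mixed strategies.
They proved that $\G_1$ is the worst of the three for the Classifier, and showed with a $2\times2$ matrix game that the inequality can be strict.
They also pointed to the extra power of mixed strategies at a fixed width and depth as a subject for further research.

For two classes, this power disappears once all measurable classifiers are allowed~\cite{Gnecco23}.
It is therefore an effect of limited size, and can be measured in parameters.

\smallskip
{\bf Question $\mathbf{Q}_1$:} How many parameters does a single DNN need to be as robust as the best mixed strategy over DNNs with a given structure?

{\bf Question $\mathbf{Q}_2$:} How many of these parameters can be saved by accepting a smaller attack radius?
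\smallskip

In this paper we determine the trade-off between parameters and radius up to constant factors.

\subsection{Main contributions}

Let $\NN_{W,D}$ be the set of ReLU networks on $\R^n$ with $D$ hidden layers of width $W$, and let $K$ be their number of parameters.
We say that a hypothesis space $\F$ {\em $(\sigma,\delta)$-purifies} $\NN_{W,D}$ if the following holds for every binary data distribution and every $\eps>0$:
the optimal adversarial accuracy of single classifiers from $\F$ at radius $\eps$ is at least that of mixed strategies over $\NN_{W,D}$ at radius $\sigma\eps$, minus $\delta$.
We allow any {\em definable} hypothesis space (Section~\ref{sec-def}).
This includes convolutional networks and transformers of any depth, with the usual activation functions and with shared or frozen weights.

\begin{theorem}\label{th-main}
Let the attack norm be $\ell_\infty$ or $\ell_2$, and let $n\ge1$, $W\ge8$, $D\ge1$, $\sigma\ge3/2$, and $0<\delta\le1/4$.
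The least number $P^*$ of real parameters of a definable hypothesis space that $(\sigma,\delta)$-purifies $\NN_{W,D}$ satisfies
\[
c\,K\Big(1+\frac n{\sigma^2}\Big)\ \le\ P^*\ \le\ \frac{C}{\delta^2}\,K\Big(1+\frac n{\sigma^2}\Big),
\]
where $c,C>0$ are absolute constants.
\end{theorem}

The upper bound (Theorem~\ref{th-up}) is attained by a ReLU network of polynomial size.
It averages $O(\delta^{-2}(1+n/\sigma^2))$ networks over a fixed list of shifts of the input.
The lower bound (Theorem~\ref{th-low}) holds in a strong form.
With fewer parameters, there are data on which a mixed strategy has accuracy near $1$ at radius $\sigma\eps$, while no classifier in $\F$ has accuracy much above $1/2$ at radius $\eps$.

Thus, for $1\le T\le n$, multiplying the number of parameters by $T$ lets a single DNN keep a fraction of order $\sqrt{T/n}$ of the radius, and no method can guarantee more.
Games $\G_2$ and $\G_3$ have the same value when attacks may be randomized.
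So the theorem also compares the size needed to withstand white-box attacks with the size needed to fit each attack that is fixed in advance.

The hard data for Theorem~\ref{th-main} use a small radius that depends on $\F$, and this cannot be avoided (Remark~\ref{rem-small}).
We prove two further lower bounds for a fixed $\ell_\infty$ radius, such as $8/255$, and networks of width $\Omega(n)$.
When both games use the same radius, $\Omega(Kn)$ real parameters are necessary (Theorem~\ref{th-fixed}), which is tight up to a factor $O(D\log(WD))$.
When $\sigma=3/2$, a single classifier of any kind needs $\Omega(Kn)$ bits, although the mixed strategy uses weights of logarithmic length (Theorem~\ref{th-bits}).

\subsection{Related work}

Pinot et al.~\cite{Pinot} showed that mixtures can beat deterministic classifiers, and Meunier et al.~\cite{Meunier} proved a minimax theorem for mixed strategies.
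The closest work to ours is by Gnecco Heredia et al.~\cite{Gnecco23}.
They proved that a randomized binary classifier is matched by a thresholded average of its members, and we use their threshold argument.
That average involves the whole support of the mixture.
It can be sparsified by uniform convergence over the inputs, as Montasser, Hanneke, and Srebro~\cite{MHS} did in robust learning.
For $\NN_{W,D}$ this leaves $O(nD\log(WD))$ networks (Proposition~\ref{pr-vote}).
To our knowledge, neither the dependence on $\sigma$ nor a matching lower bound was known.

Bubeck and Sellke's law of robustness~\cite{BS} says that fitting $N$ noisy isoperimetric samples with Lipschitz constant $L$ requires about $Nn/L^2$ parameters, provided that the weights are polynomially bounded.
There are versions for classifiers~\cite{vonBerg} and for two-layer networks with arbitrary weights~\cite{Shmalo}.
Our bound has the same form, with $K$ in place of $N$.
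It concerns worst-case data, needs no assumption on the weights, and has a converse that holds for all data.

For robust memorization with real weights and any depth, the lower bounds in~\cite{Li,KMY} come from the VC dimension or from the width of the first layer.
Our count of directions at a single cluster of data resembles the width bound of Kim, Moon, and Yun~\cite{KMY}.
The new ingredient is Lemma~\ref{lm-slide}, which shows that these counts add up over arbitrarily many clusters, whatever the architecture.

Randomized smoothing~\cite{Cohen} is known to lose a factor $\sqrt n$ in the $\ell_\infty$ radius~\cite{Blum,Yang}.
Theorem~\ref{th-main} shows the same loss for every method of purification that keeps $O(K)$ parameters.
Horv\'ath et al.~\cite{Horvath} smoothed ensembles in order to reduce variance and enlarge certified radii.
Our upper bound uses this kind of classifier, and analyzes it by the change of measure of PAC-Bayes theory~\cite{McAllester}.
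The mixed strategies in our lower bounds are built from random projections~\cite{JL} and from hashing in the manner of a Bloom filter~\cite{Bloom}.

\vskip 10pt
Section~\ref{sec-pre} fixes the notation and recalls the known results that we use.
Section~\ref{sec-up} proves the upper bound and Section~\ref{sec-low} proves the lower bound.
Section~\ref{sec-fixed} treats a fixed attack radius.
Section~\ref{sec-conc} concludes with open problems.

\section{Preliminaries}
\label{sec-pre}

\subsection{DNNs and adversarial accuracy}

The data follow a Borel distribution $\D$ on $\X\times\{-1,1\}$, where $\X=[0,1]^n$.
The attack norm $\|\cdot\|$ is $\ell_\infty$ or $\ell_2$, and $\B(x,\eps)=\{x'\in\R^n:\|x'-x\|\le\eps\}$.
We write $|\cdot|$ for the Euclidean norm and $\pi_E$ for the orthogonal projection onto a subspace $E$.
The letters $c,C$ denote positive absolute constants that may change from line to line.

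A classifier is a function $f:\R^n\to\R$, and it is correct on $(x,y)$ if $yf(x)>0$.
A {\em hypothesis space with $P$ parameters} is a family $\F=\{f_\theta:\theta\in\R^P\}$.
The space $\NN_{W,D}$ consists of the fully connected ReLU networks with $D$ hidden layers of width $W$ and one affine output.
Its number of parameters is
\begin{equation}\label{eq-K}
K=(n+1)W+(D-1)(W+1)W+W+1\le 4nW+2(D-1)W^2 .
\end{equation}
It is closed under affine changes of the input and of the output.

A {\em mixed strategy} over $\NN_{W,D}$ is a Borel probability measure $\mu$ on $\R^K$.
The {\em adversarial accuracies} of a classifier and of a mixed strategy are
\begin{align*}
\Acc(f,\eps)&=\PR_{(x,y)\sim\D}\big(yf(x')>0\hbox{ for all }x'\in\B(x,\eps)\big),\\
\Acc(\mu,\eps)&=\EP_{(x,y)\sim\D}\ \inf_{x'\in\B(x,\eps)}\PR_{\theta\sim\mu}\big(yf_\theta(x')>0\big).
\end{align*}
In the second line the Adversary knows $\mu$, but does not know which network is drawn.

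\subsection{Three games}

We take accuracy itself as the payoff, so no surrogate loss is involved and the Classifier is the maximizer.
A randomized attack of radius $\eps$ is the law $\D'$ of a pair $(x',y)$ that is coupled with $(x,y)\sim\D$ so that $\|x'-x\|\le\eps$ almost surely.
The values of $\G_1,\G_2,\G_3$ are
\begin{gather*}
V_1(\F,\eps)=\sup_\theta\Acc(f_\theta,\eps),\qquad
V_2(\F,\eps)=\inf_{\D'}\sup_\theta\PR_{\D'}\big(yf_\theta(x')>0\big),\\
V_3(\F,\eps)=\sup_\mu\Acc(\mu,\eps).
\end{gather*}

\begin{theorem}[{\cite[Proposition 2 and Theorem 1]{Meunier}}]
For every $\D$ and $\eps>0$,
\[
V_1(\NN_{W,D},\eps)\le V_3(\NN_{W,D},\eps)=V_2(\NN_{W,D},\eps).
\]
\end{theorem}

We therefore state all results for $V_3$.
In~\cite{GLY} the leader of $\G_2$ is deterministic.
This restriction can only raise $V_2$, so our separations hold for that version of the game as well.

\subsection{Definable hypothesis spaces}
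\label{sec-def}

A hypothesis space is {\em definable} if the map $(\theta,x)\mapsto f_\theta(x)$ is definable, with real constants allowed, in some o-minimal expansion of the real field~\cite{vdD}.
Every fixed ReLU architecture is semialgebraic and hence definable.
The same holds for architectures built with sigmoid, softmax, or GELU, because the exponential and the Gaussian error function are definable in a common o-minimal structure~\cite{Wilkie,Speissegger}; see also~\cite{Kratsios}.
A reader interested only in ReLU networks may read ``semialgebraic'' for ``definable'' throughout.

Anything described by a first-order formula in definable objects is definable.
We also use {\em definable choice}~\cite[Chapter 6]{vdD}: a definable family of nonempty sets has a definable selection.
The last fact we need is a consequence of $C^1$ cell decomposition~\cite[Chapter 7]{vdD}.

\begin{lemma}\label{lm-box}
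Let $O$ be a nonempty open definable subset of a Euclidean space, and let $\Phi:O\times(0,\eta_1)\to\R^k$ be definable.
Then $\Phi$ is $C^1$ on $O'\times(0,\eta')$ for some open ball $O'\subset O$ and some $\eta'>0$.
\end{lemma}
\begin{proof}
Take a cell decomposition compatible with $O\times(0,\eta_1)$ such that $\Phi$ is $C^1$ on each cell in its domain.
The induced decomposition of $O$ has an open cell $O_1$.
The cell directly above $O_1\times\{0\}$ has the form $\{(a,\eta):a\in O_1,\ 0<\eta<g(a)\}$, with $g$ continuous and positive.
Take a ball $O'$ whose closure lies in $O_1$, and let $\eta'=\inf_{O'}g$.
\end{proof}

\section{From a mixed strategy to a single DNN}
\label{sec-up}

In this section we prove the upper bound of Theorem~\ref{th-main}.
We sample networks from the mixed strategy and average them over noise.
The sampling error then only has to be small on average over the noise, and this needs far fewer networks than making it small at every point.

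\subsection{Averaging and thresholding}

Let $h(t)=\Relu(t+1)-\Relu(t-1)-1$, which clips $t$ to $[-1,1]$.
For a continuous function $F:\R^n\to[-1,1]$, put
\[
M(F,\eps)=\EP_{(x,y)\sim\D}\ \tfrac12\Big(1+\min_{x'\in\B(x,\eps)}yF(x')\Big).
\]
Part (1) of the next lemma is the threshold argument of~\cite{Gnecco23}.

\begin{lemma}\label{lm-thr}
(1) There is an $s\in[-1,1]$ such that $\Acc(F-s,\eps)\ge M(F,\eps)$.

(2) Let $\mu$ be a mixed strategy and $q_\lambda(x)=\EP_{\theta\sim\mu}\,h(\lambda f_\theta(x))$.
Then $\liminf_{\lambda\to\infty}M(q_\lambda,\eps)\ge\Acc(\mu,\eps)$.
\end{lemma}
\begin{proof}
(1) The classifier $F-s$ is correct on all of $\B(x,\eps)$ exactly when $ys<\min_{\B(x,\eps)}yF$.
So the mean of $\Acc(F-s,\eps)$ over a uniform $s\in[-1,1]$ equals $M(F,\eps)$.

(2) Fix $(x,y)$. We have
\[
\tfrac12\big(1+yq_\lambda(x')\big)\ge p_\lambda(x'):=\EP_{\theta\sim\mu}\min\{1,\lambda\Relu(yf_\theta(x'))\}.
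\]
The functions $p_\lambda$ are continuous and increase to $p(x')=\PR_{\theta\sim\mu}(yf_\theta(x')>0)$.
If $t<\inf_{\B(x,\eps)}p$, then the increasing open sets $\{p_\lambda>t\}$ cover the compact ball, so one of them contains it.
Hence $\min_{\B(x,\eps)}p_\lambda$ increases to $\inf_{\B(x,\eps)}p$.
Monotone convergence completes the proof.
\end{proof}

\subsection{Smoothing an ensemble}

We need bounded noise whose small translates are all close to one reference measure in Kullback--Leibler divergence.

\begin{lemma}\label{lm-noise}
For every $\alpha>0$ there are a random vector $Z$ with $\|Z\|\le1$ and a probability measure $\nu$ on $\R^n$ such that
\[
\KL(Z+\Delta\,\|\,\nu)\le1+144n\alpha^2\qquad\hbox{whenever }\|\Delta\|\le\alpha .
\]
\end{lemma}
\begin{proof}
For $\ell_2$, let $\nu$ be the centered Gaussian measure with covariance $\Id/(2n)$, and let $Z$ have the law $\nu$ conditioned on the unit ball.
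This ball has measure $p\ge1/2$ by Markov's inequality.
Since $\EP Z=0$, the divergence equals
\[
\ln(1/p)+n\,\EP(|Z+\Delta|^2-|Z|^2)=\ln(1/p)+n|\Delta|^2\le1+n\alpha^2 .
\]

For $\ell_\infty$ we use product measures, so it is enough to get the bound $144\alpha^2$ in dimension one.
If $\alpha>1$, the uniform laws on $[-1,1]$ and $[-1-\alpha,1+\alpha]$ give the divergence $\ln(1+\alpha)\le\alpha^2$.

Let $\alpha\le1$ and $L=\sqrt{3/2}$.
Give $Z$ the density $\phi^2$, where $\phi(z)=L\Relu(1-|z|)$, and write $\phi_\Delta(z)=\phi(z-\Delta)$.
On $[-2,2]$ put $g=\phi^2+\alpha^2/4$, and give $\nu$ the density $g/(1+\alpha^2)$.
The function $\phi$ is $L$-Lipschitz, and we have $\phi\le\sqrt g$ and $\alpha\le2\sqrt g$. Hence
\[
|\phi_\Delta^2-g|\le L\alpha(2\phi+L\alpha)+\alpha^2/4\le(2L+2L^2+\tfrac12)\,\alpha\sqrt g\le6\alpha\sqrt g .
\]
It follows that
\[
\int_{-2}^2\frac{\phi_\Delta^4}g=1-\alpha^2+\int_{-2}^2\frac{(\phi_\Delta^2-g)^2}g\le1+143\alpha^2 .
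\]
By Jensen's inequality, the divergence is at most $\ln\big((1+\alpha^2)(1+143\alpha^2)\big)\le144\alpha^2$.
\end{proof}

\begin{theorem}\label{th-up}
Let $\sigma>1$, $0<\delta<1$, and $T=\lceil8\delta^{-2}(1+144n/(\sigma-1)^2)\rceil$.
There are vectors $z_1,\ldots,z_J$, with $J\le C\delta^{-2}KD\ln K$, such that the networks
\begin{equation}\label{eq-arch}
x\longmapsto\frac1{TJ}\sum_{t=1}^T\sum_{j=1}^Jh\big(f_{\theta_t}(x+rz_j)\big)-s,\qquad f_{\theta_t}\in\NN_{W,D},\quad r,s\in\R,
\end{equation}
form a hypothesis space that $(\sigma,\delta)$-purifies $\NN_{W,D}$.
It is a ReLU architecture with shared weights, $D+1$ hidden layers, and $TK+2$ parameters.
\end{theorem}
\begin{proof}
Take $Z$ and $\nu$ from Lemma~\ref{lm-noise} with $\alpha=1/(\sigma-1)$, and let $\Gamma=1+144n\alpha^2$.

We first choose the $z_j$, independently of the data.
The sets $\{f>0\}$, $f\in\NN_{W,D}$, form a class of VC dimension $O(KD\ln K)$~\cite{BHLM}.
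By the VC inequality~\cite{BLM}, there is a sample $z_1,\ldots,z_J$ of the stated size whose empirical measure differs from the law of $Z$ by at most $\delta/4$ on each of these sets.
Since $h(f)=-1+\int_{-1}^1\one[f-t>0]\,dt$, we get
\begin{equation}\label{eq-quad}
\Big|\frac1J\sum_{j}h(f(z_j))-\EP\,h(f(Z))\Big|\le\frac\delta2\qquad\hbox{for all }f\in\NN_{W,D}.
\end{equation}

Now fix $\D$ and $\eps$, and let $r=(\sigma-1)\eps$.
Apply Lemma~\ref{lm-thr}(2) to a nearly optimal mixed strategy, and absorb $\lambda$ into the output layer.
This gives a mixed strategy $\mu$ such that $q=\EP_{\theta\sim\mu}h(f_\theta)$ satisfies
\[
M(q,\sigma\eps)\ge V_3(\NN_{W,D},\sigma\eps)-\delta/2 .
\]
Draw $\theta_1,\ldots,\theta_T$ independently from $\mu$, and put
\[
\widehat q=\frac1T\sum_th(f_{\theta_t}),\qquad \widetilde F(x)=\EP_Z\,\widehat q(x+rZ).
\]

Fix $(x,y)$ and let $X(z)=y\,(q-\widehat q\,)(x+rz)$.
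Each $x'\in\B(x,\eps)$ has the form $x+r\Delta$ with $\|\Delta\|\le\alpha$, and then $x'+rZ\in\B(x,\sigma\eps)$. Therefore
\begin{equation}\label{eq-min}
\min_{\B(x,\eps)}y\widetilde F\ \ge\ \min_{\B(x,\sigma\eps)}yq-\sup_{\|\Delta\|\le\alpha}\EP_Z\,X(Z+\Delta).
\end{equation}
The Donsker--Varadhan inequality states that $\EP_\rho\,Y\le\KL(\rho\|\nu)+\ln\EP_\nu e^Y$ for every probability measure $\rho$ and bounded function $Y$.
For each $\zeta>0$ it gives
\[
\sup_{\|\Delta\|\le\alpha}\EP_Z\,X(Z+\Delta)\le\frac1\zeta\Big(\Gamma+\ln\int e^{\zeta X(z)}\,d\nu(z)\Big).
\]
For fixed $z$, $X(z)$ is the mean of $T$ independent centered variables, each with range of length at most $2$.
By Hoeffding's lemma, $\EP\,e^{\zeta X(z)}\le e^{\zeta^2/(2T)}$.
By Jensen's inequality and Fubini's theorem, the expectation of the supremum over the draw of the $\theta_t$ is at most $\Gamma/\zeta+\zeta/(2T)$.
For $\zeta=\sqrt{2\Gamma T}$ this equals $\sqrt{2\Gamma/T}\le\delta/2$.

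Averaging \eqref{eq-min} over $\D$, we find $\theta_1,\ldots,\theta_T$ with $M(\widetilde F,\eps)\ge M(q,\sigma\eps)-\delta/4$.
Let $F$ be the double average in \eqref{eq-arch}.
Applying \eqref{eq-quad} to the networks $z\mapsto f_{\theta_t}(x+rz)$ shows that $|F-\widetilde F|\le\delta/2$ everywhere.
Thus
\[
M(F,\eps)\ge M(\widetilde F,\eps)-\delta/4\ge V_3(\NN_{W,D},\sigma\eps)-\delta,
\]
and Lemma~\ref{lm-thr}(1) supplies $s$.
\end{proof}

When $\sigma=1$ there is no room for noise.
For comparison with Section~\ref{sec-fixed}, we record what the sparsification argument of~\cite{MHS} gives in this case.

\begin{prop}\label{pr-vote}
Let $0<\delta<1$ and $T=\lceil C\delta^{-2}nD\ln(2WD/\delta)\rceil$.
The networks $\frac1T\sum_{t\le T}h(f_{\theta_t})-s$, which have $TK+1$ parameters and no shared weights, $(1,\delta)$-purify $\NN_{W,D}$.
\end{prop}
\begin{proof}
Any $m\ge n$ affine functions on $\R^n$ have at most $\sum_{j\le n}2^j\binom mj\le(2em/n)^n$ sign vectors.
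Apply this layer by layer with $m=TW$.
It shows that $T$ fixed networks have at most $(2eTW/n)^{n(D+1)}$ vectors of output signs as the input varies.

Let $\mu$ be optimal within $\delta/3$, and let $\mu_T$ be the empirical measure of $T$ draws from it.
By symmetrization and the maximal inequality for finitely many sub-Gaussian variables~\cite{BLM},
\[
\EP\sup_{x,y}\big|(\mu_T-\mu)\{\theta:yf_\theta(x)>0\}\big|=O\Big(\sqrt{nD\ln(2eTW/n)/T}\Big).
\]
This is at most $\delta/3$ when $C$ is large.
So some $\mu_T$ is optimal within $2\delta/3$. Apply both parts of Lemma~\ref{lm-thr} to it.
\end{proof}

\section{A lower bound for all definable hypothesis spaces}
\label{sec-low}

In this section we prove the lower bound of Theorem~\ref{th-main}.
The data consist of $N\approx K$ small clusters in general position.
A mixed strategy needs only one random linear measurement of the position of each cluster, because the Adversary does not know which measurement is used.
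We show that a single classifier must depend on about $1+n/\sigma^2$ measurements of each position, and that each of them costs a parameter.

\subsection{Moving the data without moving the parameters}

Let $H$ be a Euclidean space, and let $a=(a_1,\ldots,a_N)\in H^N$ be the positions of clusters of size $\eta$.
Suppose that $P$ parameters are chosen as a function of $(a,\eta)$.
The next lemma says that a typical cluster can be moved in all but about $P/N$ directions while the parameters stay the same.

\begin{lemma}\label{lm-slide}
Let $O\subset H^N$ be nonempty, open, and definable.
Let $\theta:O\times(0,1)\to\R^P$ be definable, and let $I$ be a definable map from $O\times(0,1)$ to a finite set.
For all $R,\tau>0$ there are $a\in O$, $\eta_0>0$, and subspaces $L_1,\ldots,L_N\subset H$ with $\sum_i\dim L_i\le2P$ that have the following property.
For every $\eta\in(0,\eta_0)$, every $i$, and every $v\in L_i^\perp$ with $|v|\le R$, there is an $a'\in O$ such that
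\[
\theta(a',\eta)=\theta(a,\eta),\qquad I(a',\eta)=I(a,\eta),\qquad|a_i'-a_i-\eta v|\le\tau\eta .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lm-box}, we may shrink the domain so that $\theta$ is $C^1$.
Let $\Pi(a,\eta)$ be the orthogonal projection of $H^N$ onto the kernel of $\partial\theta/\partial a$.
It is definable, and $\Id-\Pi$ has rank at most $P$.
Rounding the entries of $\Pi$ to a fine grid gives a definable map $\overline\Pi$ with finitely many values and $\|\Pi-\overline\Pi\|_{\rm op}\le\tau/(4R)$.

Apply Lemma~\ref{lm-box} to $(\Pi,\overline\Pi,I)$, coding the values of $I$ by integers.
We obtain a set $O'\times(0,\eta')$, with $O'$ a ball, on which $\Pi$ is $C^1$ and both $\overline\Pi$ and $I$ are constant.
Let $\Pi_0$ be one value of $\Pi$ on this set.
Then $\|\Pi-\Pi_0\|_{\rm op}\le\tau/(2R)$ on the whole set.
Let $a$ be the center of $O'$, and choose $\eta_0\le\eta'$ so that $2R\eta_0$ is less than the radius of $O'$.

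Let $Q_i:H\to H$ be the $i$-th diagonal block of $\Id-\Pi_0$.
These blocks are positive semidefinite, and
\[
\sum_i\tr Q_i=\tr(\Id-\Pi_0)\le P .
\]
Let $L_i$ be the span of the eigenvectors of $Q_i$ with eigenvalue greater than $1/2$.
Then $\sum_i\dim L_i\le2P$.

Now let $\eta$, $i$, and $v$ be given.
There is a $w\in L_i^\perp$ with $(\Id-Q_i)w=v$ and $|w|\le2R$.
Let $\widetilde w\in H^N$ have $w$ as its $i$-th block and zeros elsewhere.
The $i$-th block of $\Pi_0\widetilde w$ is then $v$.
Consider the differential equation
\[
\dot a(t)=\Pi(a(t),\eta)\,\widetilde w,\qquad a(0)=a .
\]
Its speed is at most $2R$, so the solution exists and stays in $O'$ for $0\le t\le\eta$.
Its velocity lies in the kernel of $\partial\theta/\partial a$, so $\theta(a(t),\eta)$ is constant.
Finally, $|\dot a_i(t)-v|\le\|\Pi-\Pi_0\|_{\rm op}|w|\le\tau$.
Thus $a'=a(\eta)$ has the required properties.
\end{proof}

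\subsection{Data with many small clusters}
\label{sec-cluster}

The following construction will be used twice. Fix $\delta>0$ and these objects:
\begin{itemize}
\item a compact convex semialgebraic set $S\subset H$ with $0$ in its interior;
\item a subspace $E\subset H$ and a number $\beta>0$ such that $\pi_E(S)\supset\{e\in E:|e|\le\beta\}$;
\item a random vector $U\in E$ with finitely many values, and a number $\gamma$ such that $\EP\langle U,v\rangle^2\le\gamma\beta^2|v|^2$ for all $v\in H$.
\end{itemize}
Choose $\tau>0$ so that $S$ contains the Euclidean ball of radius $2\tau$ about $0$.
Let $\Lambda$ be a cubic lattice in $E^\perp\subset H$ that comes within $\tau$ of every point of $E^\perp$.
Put $R_1=\beta+\tau+\max_{s\in S}|s|$.
Let $G$ be independent of $U$ and uniform on the points of $\Lambda$ in a cube.
Take the cube so large that the total variation distance satisfies
\begin{equation}\label{eq-tv}
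d_{\rm TV}(G+\ell,G)\le\delta\qquad\hbox{for all }\ell\in\Lambda\hbox{ with }|\ell|\le R_1 .
\end{equation}
If $E=H$, then $G=0$.

For $a\in H^N$ and $\eta>0$, define the distribution $\D_{a,\eta}$ as follows.
Choose $i\in\{1,\ldots,N\}$ and $y\in\{-1,1\}$ uniformly and independently, and put
\[
x=a_i+\eta G\quad\hbox{if }y=1,\qquad x=a_i+\eta(G+U)\quad\hbox{if }y=-1 .
\]
We say that $f:H\to\R$ {\em wins} on $(x,y)$ if $yf>0$ on the set $x+y\eta S$.
When $S$ is the unit ball of the attack norm, the probability of winning is $\Acc(f,\eta)$.

\begin{lemma}\label{lm-cluster}
Let $\{f_\theta\}$ be a definable hypothesis space on $H$ with $P$ parameters, and let $O\subset H^N$ be nonempty and open.
There are $a\in O$ and $\eta_0>0$ such that, for all $\eta\in(0,\eta_0)$ and all $\theta$,
\[
\PR_{\D_{a,\eta}}(f_\theta\hbox{ wins})\le\frac12+\delta+\frac PN\min\{1,\gamma\}.
\]
\end{lemma}
\begin{proof}
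We may assume that $O$ is a ball.
Index the samples by the symbols $(i,+,g)$ and $(i,-,g,u)$, where $g$ and $u$ are values of $G$ and $U$.
This finite index set and its probabilities do not depend on $(a,\eta)$.
Each $\theta$ determines the set of indices on which $f_\theta$ wins.
Among these sets, let $I(a,\eta)$ be one of largest probability, with ties broken by a fixed order.
The map $I$ is definable.
By definable choice, there is a definable $\theta(a,\eta)$ that wins exactly on $I(a,\eta)$.

Apply Lemma~\ref{lm-slide} with the above $\tau$ and with $R=1+\max|U|$.
Fix $\eta<\eta_0$, and write $I=I(a,\eta)$ and $f=f_{\theta(a,\eta)}$.
It suffices to bound the probability of $I$.

Call a pair $(i,u)$ {\em bad} if $|\pi_{L_i}u|>\beta$.
For fixed $i$, this has probability at most $\gamma\dim L_i$ by Markov's inequality.
The probability is also at most $\dim L_i$, since it vanishes when $L_i=0$. Hence
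\begin{equation}\label{eq-bad}
\PR\big((i,U)\hbox{ is bad}\big)\le\frac{2P}N\min\{1,\gamma\}.
\end{equation}

Suppose that $(i,u)$ is not bad.
Write $u=v+p$ with $p=\pi_{L_i}u$ and $v\in L_i^\perp$.
Since $|\pi_Ep|\le\beta$, there is an $s\in S$ with $p-s\in E^\perp$.
Choose $\ell\in\Lambda$ with $|p-s-\ell|\le\tau$; then $|\ell|\le R_1$.
Take the point $a'$ that Lemma~\ref{lm-slide} gives for $v$, and write $a_i'=a_i+\eta(v+e)$ with $|e|\le\tau$.
The vector $s'=p-s-\ell-e$ has length at most $2\tau$, so it lies in $S$.
For every $g$ we have
\begin{equation}\label{eq-meet}
a_i'+\eta(g+\ell+s)=a_i+\eta(g+u-s').
\end{equation}
The same classifier $f$ wins on the same set $I$ for both $\D_{a,\eta}$ and $\D_{a',\eta}$.
So if $(i,+,g+\ell)\in I$, then $f$ is positive at the left side of \eqref{eq-meet}.
If $(i,-,g,u)\in I$, then $f$ is negative at the right side.
These two indices are therefore never both in $I$.
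By \eqref{eq-tv},
\[
\PR_G\big((i,+,G)\in I\big)+\PR_G\big((i,-,G,u)\in I\big)\le1+\delta .
\]
For a bad pair, this sum is at most $2$.
The probability of $I$ is half the mean of the sum over $(i,u)$, so the lemma follows from \eqref{eq-bad}.
\end{proof}

\subsection{A mixed strategy for the clusters}

Let
\[
\tent(t)=\max\{0,1-|t|\}=\Relu(t+1)-2\Relu(t)+\Relu(t-1).
\]
The next lemma stores a table with a constant number of parameters per entry.
Constructions of this type are known~\cite{DDFHP}; we prove the form that we need.

\begin{lemma}\label{lm-table}
Let $N=b^2m$ with integers $b,m\ge1$, and let $R\ge1$.
Let $c_1,\ldots,c_N\in\R$ have pairwise distances at least $2R+1$.
There is a ReLU network $\psi:\R\to[0,N]$ with $2m$ hidden layers of width $3b+3$ such that
\[
\psi(t)=\tent(t-c_i)\qquad\hbox{whenever }|t-c_i|\le R .
\]
If $R$ and the $c_i$ are integers, then its weights are integers of size $O(R+\max_i|c_i|)$.
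\end{lemma}
\begin{proof}
Sort the $c_i$ and split them into $m$ blocks of $b^2$ consecutive numbers.
Split a block into $b$ consecutive groups $c_{l,1}<\cdots<c_{l,b}$, $l=1,\ldots,b$. Put
\[
\chi_j(t)=c_{1,j}+\sum_{l<b}(c_{l+1,j}-c_{l,j})\big(\Relu(t-c_{l,b}-R)-\Relu(t-c_{l,b}-R-1)\big).
\]
Suppose that $|t-c_i|\le R$.
Then each difference of ReLUs is $0$ or $1$, and $\chi_j(t)$ is a number of the block.
If $c_i$ lies in group $l$ of the block, then $\chi_j(t)=c_{l,j}$.
Also, $\tent(t-c_{i'})=0$ for $i'\ne i$.
So $\sum_j\tent(t-\chi_j(t))$ equals $\tent(t-c_i)$ if the block contains $c_i$, and equals $0$ otherwise.

This sum takes two layers, of $2(b-1)$ and $3b$ neurons.
Let $\psi$ be the total over all blocks, computed one after another.
Two more neurons in each layer carry $t$, and one carries the running total.
\end{proof}

\begin{theorem}\label{th-low}
Let the attack norm be $\ell_\infty$ or $\ell_2$, and let $W\ge8$, $D\ge1$, $\sigma\ge1$, and $0<\delta<1/2$.
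Let $\F$ be a definable hypothesis space with $P\le c\,\delta^5K(1+n/\sigma^2)$ parameters.
For every sufficiently small $\eps>0$, there is a finitely supported distribution such that
\[
V_3(\NN_{W,D},\sigma\eps)\ge1-\delta\qquad\hbox{and}\qquad V_1(\F,\eps)\le\tfrac12+\delta .
\]
\end{theorem}
\begin{proof}
We prove the two bounds with $3\delta$ in place of $\delta$, which only changes $c$.

{\em The data.}
Let $H=\R^n$, and let $S$ be the unit ball of the attack norm.
Put $\kappa=\max_{s\in S}|s|$, which is $1$ for $\ell_2$ and $\sqrt n$ for $\ell_\infty$.
We claim that there are an absolute constant $c_0\in(0,1]$ and a subspace $E$ of dimension $d\ge n/2$ such that $\pi_E(S)$ contains the ball of $E$ of radius $\beta=c_0\kappa$.
For $\ell_2$, take $E=\R^n$.
For $\ell_\infty$, Kashin's theorem~\cite{Kashin} gives a subspace of this dimension on which $\|e\|_1\ge c_0\sqrt n\,|e|$.
The claim follows because $\|e\|_1$ is the support function of $\pi_E(S)$ on $E$.

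Put
\[
w=\sigma\kappa\,\delta^{-1/2},\qquad\rho=4w/\delta ,
\]
and let $U$ be $\rho$ times a uniformly chosen element of an orthonormal basis of $E$.
In Section~\ref{sec-cluster} we can take $\gamma=\rho^2/(d\beta^2)\le32\sigma^2/(c_0^2\delta^3n)$. Hence
\begin{equation}\label{eq-gamma}
\min\{1,\gamma\}\le\frac{64}{c_0^2\,\delta^3\,(1+n/\sigma^2)} .
\end{equation}
Let
\[
b=\lfloor W/8\rfloor,\qquad k=\lceil\delta d\rceil,\qquad N=\max\{bk,\ b^2\lfloor D/2\rfloor\}.
\]
By \eqref{eq-K}, $N\ge c\delta K$.
Let $O$ be the set of $a\in(0,1)^{nN}$ for which any $k+1$ or fewer of the points $\pi_Ea_i$ are affinely independent.
It is open, and it is nonempty because $k\le d$.

Take $a\in O$ from Lemma~\ref{lm-cluster}, and use the distribution $\D_{a,\eps}$.
For small $\eps$ its samples lie in $\X$.
By that lemma, \eqref{eq-gamma}, and the bound on $P$, we have $V_1(\F,\eps)\le1/2+2\delta$.

{\em The mixed strategy.}
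Every point within $\sigma\eps$ of a sample of cluster $i$ has the form $a_i+\eps\xi$ with $|\xi|\le R_2$, where $R_2$ does not depend on $\eps$.
We will construct subspaces $E_i\subset E$ of codimension at most $\delta d$ in $E$, standard Gaussian vectors $g_i\in E_i$, and a random network $f\in\NN_{W,D}$.
On an event whose probability tends to $1$ as $\eps\to0$, they will satisfy
\begin{equation}\label{eq-local}
f(a_i+\eps\xi)=2\tent\Big(\frac{\langle g_i,\xi\rangle}{2w}\Big)-1\qquad\hbox{for all }i\hbox{ and all }|\xi|\le R_2 .
\end{equation}
Outside this event we set $f=0$.
In both cases below, any spare hidden layers just pass on a nonnegative number.

Suppose first that $N=b^2\lfloor D/2\rfloor$.
Let all $E_i=E$, and let all $g_i$ equal one Gaussian vector $g$.
The numbers $\langle g,a_i\rangle$ are almost surely distinct.
So the gaps between the numbers $c_i=\langle g,a_i\rangle/(2w\eps)$ tend to infinity as $\eps\to0$.
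When they are large enough, apply Lemma~\ref{lm-table} with $R=1+|g|R_2/(2w)$, and put $f(x)=2\psi(\langle g,x\rangle/(2w\eps))-1$.

Suppose next that $N=bk$.
Split the clusters into $b$ groups of size $k$.
For each group, let $E'$ be the set of vectors of $E$ orthogonal to all differences $a_i-a_{i'}$ within the group.
Its codimension in $E$ is $k-1<\delta d$.
Draw a standard Gaussian $g'\in E'$, and put $E_i=E'$ and $g_i=g'$ for all $i$ in the group.
The number $t'=\langle g',a_i\rangle$ is the same for all these $i$.
By the definition of $O$, almost surely $\langle g',a_i\rangle\ne t'$ for every $i$ outside the group.
So for small $\eps$, the function $\tent((\langle g',x\rangle-t')/(2w\eps))$ vanishes near all the other clusters.
Let $f$ be twice the sum of these $b$ functions, minus $1$.
It uses one layer of $3b$ neurons and satisfies \eqref{eq-local}.

{\em Its accuracy.}
Take $\eps$ so small that \eqref{eq-local} holds with probability at least $1-\delta$.
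The right side of \eqref{eq-local} is positive if $|\langle g_i,\xi\rangle|<w$ and negative if $|\langle g_i,\xi\rangle|>w$.
Fix a sample and a perturbation $\eps\Delta$ with $\|\Delta\|\le\sigma$, so that $|\Delta|\le\sigma\kappa$.
Note that $\langle g_i,G\rangle=0$.

If $y=1$, then $\langle g_i,\xi\rangle=\langle g_i,\Delta\rangle$ has variance at most $\sigma^2\kappa^2=\delta w^2$.
So $|\langle g_i,\xi\rangle|\ge w$ has probability at most $\delta$.

Let $y=-1$, and suppose that $|\pi_{E_i}U|\ge\rho/2$.
Then $\langle g_i,\xi\rangle=\langle g_i,U+\Delta\rangle$ is a centered Gaussian variable with standard deviation at least $\rho/2-\sigma\kappa\ge w/\delta$.
So $|\langle g_i,\xi\rangle|\le w$ has probability at most $\delta$.

Finally, $\EP|U-\pi_{E_i}U|^2\le\delta\rho^2$.
By Markov's inequality, the negative samples with $|\pi_{E_i}U|<\rho/2$ have total mass at most $\frac12\cdot\frac43\delta\le\delta$.
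Hence the law of $f$ has adversarial accuracy at least $1-3\delta$ at radius $\sigma\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
The upper bound follows from Theorem~\ref{th-up}, because $\sigma-1\ge\sigma/3$.
For the lower bound, use Theorem~\ref{th-low} with $\delta=1/10$.
It gives a gap of at least $3/10$ between the two values, which exceeds $1/4$.
\end{proof}

\begin{remark}\label{rem-small}
For $\sigma>1$, the radius in Theorem~\ref{th-low} has to depend on $\F$.
If $\eps$ is fixed, we can round the input to a grid at distance at most $(\sigma-1)\eps$.
Rounding turns any classifier that is robust at radius $\sigma\eps$ into a labeling of the grid that is robust at radius $\eps$.
Only finitely many labelings are relevant, and they form a definable hypothesis space with one parameter.
By Lemma~\ref{lm-thr}, this space matches all mixed strategies.
At a fixed radius, one must therefore either take $\sigma=1$ or count bits.
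\end{remark}

\section{Lower bounds at a fixed attack radius}
\label{sec-fixed}

In this section the attack norm is $\ell_\infty$, and the radius $\eps\in(0,1/4]$ is given in advance.
We treat the two cases left by Remark~\ref{rem-small}.

\subsection{Real parameters and equal radii}

A large cube whose corner just crosses a hyperplane meets it in a small simplex.
This lets us reproduce the small clusters of Section~\ref{sec-low} with attack balls of a fixed size.

\begin{theorem}\label{th-fixed}
Let $n\ge2$, $W\ge\max\{n,8\}$, $D\ge2$, $0<\delta<1/2$, and $0<\eps\le1/4$.
For every definable hypothesis space $\F$ with $P\le c\,\delta^3Kn$ parameters, there is a finitely supported distribution such that
\[
V_3(\NN_{W,D},\eps)\ge1-\delta\qquad\hbox{and}\qquad V_1(\F,\eps)\le\tfrac12+\delta .
\]
\end{theorem}
\begin{proof}
It is enough to prove the second bound with $2\delta$ in place of $\delta$.

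{\em The data.}
Let $\one=(1,\ldots,1)$, $H=\one^\perp$, and $S=\{v\in H:v_j\ge-1/n\hbox{ for all }j\}$.
Thus $S$ is the simplex with vertices $e_j-\one/n$, where the $e_j$ are the standard basis vectors.
Let $d=\lfloor n/2\rfloor$, let $g_j=e_j-e_{j+d}$ for $j\le d$, and let $E$ be the span of the $g_j$.
The convex set $\pi_E(S)$ contains all the vectors $\pm g_j/2$.
So it contains the ball of $E$ of radius $\beta=1/\sqrt{2d}$.

Put $w=3/(\delta d)$ and $U=w\sum_j\pm g_j$, with independent uniform signs.
Then $\EP\langle U,v\rangle^2\le2w^2|v|^2$, so we can take
\[
\gamma=4w^2d=\frac{36}{\delta^2d}.
\]
Let $b=\lfloor W/8\rfloor$ and $N=b^2\lfloor D/2\rfloor$.
Since $W\ge n$ and $D\ge2$, we have $N\ge cK$.

Let $O$ be the set of $a\in H^N$ such that $\|a_i\|<1/8$ for all $i$, and the numbers $\langle g_j,a_1\rangle,\ldots,\langle g_j,a_N\rangle$ are distinct for each $j$.
Apply Lemma~\ref{lm-cluster} to $O$ and to the functions $u\mapsto f_\theta(\one/2+u)$ on $H$.
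For a small $\eta\le\eps$, let $\D$ be the law of $(x,y)$, where
\[
x=\one/2+u+y(\eps-\eta/n)\one,\qquad(u,y)\sim\D_{a,\eta}.
\]
These samples lie in $\X$. The ball $\B(x,\eps)$ consists of the points
\begin{equation}\label{eq-corner}
x'=\one/2+u+y\eta v,\qquad-\frac1n\le v_j\le\frac{2\eps}\eta-\frac1n\quad\hbox{for all }j .
\end{equation}
In particular it contains $\one/2+u+y\eta S$.
So Lemma~\ref{lm-cluster} gives
\[
V_1(\F,\eps)\le\tfrac12+\delta+\gamma P/N\le\tfrac12+2\delta .
\]

{\em The mixed strategy.}
Choose $j\le d$ uniformly.
Take $\psi$ from Lemma~\ref{lm-table} with $c_i=\langle g_j,a_i\rangle/(2w\eta)$ and $R=1+3/(2w)$; this is possible for all $j$ when $\eta$ is small.
Let $s(x)=\langle\one,x-\one/2\rangle/\eta$, and put
\[
f(x)=2\psi\Big(\frac{\langle g_j,x\rangle}{2w\eta}\Big)-1+2N\big(\Relu(s(x)-1)-\Relu(-s(x)-1)\big).
\]
This network has width $3b+5\le W$, so it belongs to $\NN_{W,D}$.

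Fix $x'$ as in \eqref{eq-corner}. Then $ys(x')=\langle\one,v\rangle\ge-1$.
So the last term of $f(x')$ is zero or has the sign of $y$.
If $ys(x')>2$, this term exceeds $2N$ in absolute value, and $f$ is correct because $|2\psi-1|<2N$.

Suppose that $ys(x')\le2$.
Then $v+\one/n$ is a nonnegative vector whose entries sum to at most $3$.
Hence $\sum_j|\langle g_j,v\rangle|\le3$, and $|\langle g_j,v\rangle|<w$ for all but at most $\delta d$ indices $j$.
If the sample belongs to cluster $i$, then $\langle g_j,x'-a_i\rangle/\eta$ equals $\langle g_j,v\rangle$ for $y=1$, and $\pm2w-\langle g_j,v\rangle$ for $y=-1$.
In both cases the argument of $\psi$ is within $R$ of $c_i$.
When $|\langle g_j,v\rangle|<w$, its distance from $c_i$ is less than $1/2$ for $y=1$, and greater than $1/2$ for $y=-1$.
Then $2\psi-1$ has the sign of $y$.
So $f$ is correct at $x'$ with probability at least $1-\delta$.
\end{proof}

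For these widths and depths and a small constant $\delta$, Theorem~\ref{th-fixed} and Proposition~\ref{pr-vote} answer Question~$\mathbf{Q}_1$ at equal radii.
The number of parameters lies between $\Omega(Kn)$ and $O(KnD\log(WD))$.

\subsection{Finite precision}

The data above have features at a very small scale.
The next result uses no such features, since each coordinate takes only three values.
It applies to arbitrary classifiers that can be described with a limited number of bits.

\begin{theorem}\label{th-bits}
Let $0<\delta<1/2$, $n\ge4/\delta^2$, $W\ge2n$, $D\ge3$, $K\le2^{\lfloor n/2\rfloor}$, and $0<\eps\le1/4$.
Let $\F$ be any set of at most $2^B$ classifiers, where $B\le c\,\delta^2Kn$.
There is a distribution on $\{\frac12-2\eps,\frac12,\frac12+2\eps\}^n\times\{-1,1\}$ such that
\[
V_3(\NN_{W,D},3\eps/2)\ge1-\delta\qquad\hbox{and}\qquad V_1(\F,\eps)\le\tfrac12+\delta .
\]
The networks in the mixed strategy have a fixed first layer, and their other weights are integers of $O(\log(K/\delta))$ bits.
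\end{theorem}
\begin{proof}
{\em The data.}
Let $k=\lceil n/2\rceil$, $b=\lfloor W/8\rfloor$, and $N=b^2\lfloor(D-1)/2\rfloor$, so that $cK\le N\le K$.
Let $u_i\in\{0,1\}^{n-k}$ be the binary expansion of $i-1$, for $i\le N$.
For $p\in\{0,1\}^k$ and $j\le k$, define the word
\[
p^{(j)}=(p_1,\ldots,p_{j-1},1-p_j,*,\ldots,*).
\]
A {\em completion} of a word replaces each $*$ by $0$ or $1$.
Given strings $p^1,\ldots,p^N\in\{0,1\}^k$, choose $i$, $j$, and $y$ uniformly.
The sample is the word $(u_i,p^i)$ if $y=1$, and $(u_i,(p^i)^{(j)})$ if $y=-1$.
The letters $0,*,1$ stand for $\frac12-2\eps,\frac12,\frac12+2\eps$.

{\em Single classifiers.}
Identify binary strings of length $n$ with the points of $\{\frac12-\eps,\frac12+\eps\}^n$.
The $\eps$-ball of a sample contains all its completions.
Fix $f\in\F$, and let $A_i$ be the set of $p$ such that $f$ is positive at the point $(u_i,p)$ of this cube.
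Call $p$ {\em good for $i$} if $p\in A_i$, and for at least $\delta k$ indices $j$ no completion of $p^{(j)}$ lies in $A_i$.
If $p^i$ is not good for $i$, then the adversarial accuracy of $f$ conditional on $i$ is at most $(1+\delta)/2$.

If $A_i$ is nonempty, generate an element of it one bit at a time, choosing uniformly among the bits that can be continued to an element of $A_i$.
Along a good string at least $\delta k$ choices are forced.
So each good string has probability at least $2^{-(1-\delta)k}$, and there are at most $2^{(1-\delta)k}$ of them.

Now choose the $p^i$ independently and uniformly.
The probability that at least $\delta N$ of them are good is at most
\[
2^N2^{-\delta^2kN}\le2^{-\delta^2nN/4}<2^{-B}.
\]
By the union bound, there is a choice for which every $f\in\F$ has fewer than $\delta N$ good strings $p^i$.
For this choice $V_1(\F,\eps)\le(1+\delta)/2+\delta/2$.

{\em The mixed strategy.}
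The first layer uses $2n$ neurons to compute
\[
z_l=\min\{1,\max\{0,\tfrac12+(x_l-\tfrac12)/\eps\}\},\qquad l=1,\ldots,n .
\]
After a perturbation of size at most $3\eps/2$, this recovers every letter $0$ or $1$ exactly, and sends $*$ into $[0,1]$.
In particular, $i-1$ is a linear function of the first $n-k$ entries.
Let $z$ be the vector of the last $k$ entries.

Put $m=\lceil2/\delta\rceil$ and $R=km$, and draw $g$ uniformly from $\{1,\ldots,m\}^k$. Let
\[
t=(3R+1)(i-1)+\langle g,z\rangle,\qquad c_i=(3R+1)(i-1)+\langle g,p^i\rangle .
\]
Then $|t-c_i|\le R$, and the $c_i$ are integers with gaps at least $2R+1$.
The network outputs $2\psi(t)-1$, with $\psi$ from Lemma~\ref{lm-table}.
On the ball of a positive sample we have $t=c_i$, so the output is $1$.
At a fixed point in the ball of a negative sample, $t-c_i$ is $\pm g_j$ plus a term independent of $g_j$.
So $|t-c_i|\le1/2$ has probability at most $2/m\le\delta$, and otherwise the output is negative.
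All weights after the first layer are integers of size $O(NR)$.
\end{proof}

\section{Conclusion}
\label{sec-conc}

We have measured, in parameters, the gap between the Stackelberg game of adversarial training and the games in which the Classifier randomizes or moves second.
For ReLU networks with a given structure and $K$ parameters, closing the gap at a radius smaller by a factor $\sigma\ge3/2$ takes $\Theta(K(1+n/\sigma^2))$ parameters.
A smoothed ensemble achieves this on all data.
In the worst case, no choice of depth, definable activation function, or weight sharing improves it by more than a constant factor.

Several problems remain open.
At equal radii, our bounds differ by a factor of order $D\log(WD)$, and we have not determined the optimal dependence on $\delta$.
The network \eqref{eq-arch} evaluates each member of the ensemble many times, so the least amount of computation may follow a different law from the least number of parameters.
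Our upper bound shows that good parameters exist, and it does not show that adversarial training finds them.
Finally, with three or more classes a mixed strategy can beat every deterministic classifier~\cite{Gnecco25}, so a multiclass version of Theorem~\ref{th-main} has to allow a larger loss of accuracy.

\end{document}
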